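# One Linear Program for All 0/1 Models: Universality of Model-Lossless Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) take model-lossless-reduction as the ideal notion of correctness for optimization models: one data-independent map must turn optimal solutions of the first model into optimal solutions of the second. We ask how large a linear program must be to reduce in this sense to a hard integer model, if the data enter only its objective, and only linearly. We show that polynomial size suffices, and that the linear program need not depend on the model. For every $d$ we construct, in polynomial time, a single linear program that reduces losslessly to all 0/1 models on $d$ variables, for all real objectives. Each of its optimal solutions contains a bounded vector that satisfies every strict inequality with small integer coefficients satisfied by the data. It follows that all 0/1 polytopes in $\mathbb R^d$, including traveling salesman and cut polytopes, are Minkowski summands of one polytope of polynomial extension complexity. We extend the result to mixed-integer models and to integer data in the constraints. In contrast, reductions in both directions force exponential size, already for matching.

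## 1 Introduction

An optimization model is written once and then used with many data sets, so a notion of equivalence between models should quantify over the data. For this purpose, Wang et al. (2025) introduce *model-lossless-reduction*. They regard it as the target that an evaluation method should approximate. Their method ORGEval tests a sufficient condition for it, namely isomorphism.

It does not seem to have been asked how much a lossless reduction says about the two models. For instance, can a small linear program (LP) reduce losslessly to the traveling salesman problem (TSP)? Suppose the LP has a fixed feasible region and receives the edge weights as its objective. Its optimal solution must then identify an optimal tour, for all real weights, to a decoder that never sees the weights. An extended formulation would achieve this, but it needs exponential size (Rothvoss, 2017).

Two positive results are known. The permutahedron, which has a small formulation (Goemans, 2015), serves all matroids at once. A recent theorem on virtual extended formulations (VEF, 2026) yields a small LP for each 0/1 problem that has an efficient algorithm. Both depend on the target being easy to solve.

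In this paper we remove every assumption on the difficulty of the target. The contributions are as follows:

1. We formulate the size question for lossless reductions and exclude its two degenerate forms (Section 2).
2. We construct a polynomial-size LP whose optimal solutions round arbitrary real data in the manner of Frank and Tardos (Section 3).
3. We deduce that one small LP reduces losslessly to all 0/1 models, with extensions to integer and mixed-integer models (Section 4.1).
4. We show that all 0/1 polytopes of a given dimension are Minkowski summands of one polytope of polynomial extension complexity (Section 4.2).
5. We give a quadratic lower bound for universal LPs and an exponential lower bound for mutual reductions (Section 4.3).

Related work and the origins of the tools are discussed in Appendix A.

## 2 Problem Formulation

### 2.1 Definitions for models and reductions

A *model* $\mathcal M$ assigns to each $\theta$ in a *parameter support* $\Theta\subseteq\mathbb R^d$ an LP or mixed-integer linear program (MILP) $\mathcal M(\theta)$ on a fixed set of variables. All instances are maximization problems.

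**Definition 1 (Model-lossless-reduction; Wang et al., 2025).** Let $\mathcal M_1,\mathcal M_2$ have the same support $\Theta$. We write $\mathcal M_1\to\mathcal M_2$ if there is a map $F$ on decision vectors such that, for every $\theta\in\Theta$:

- if $\mathcal M_1(\theta)$ is feasible and bounded, then so is $\mathcal M_2(\theta)$, and $F$ sends every optimal solution of the former to an optimal solution of the latter;
- otherwise $\mathcal M_2(\theta)$ is infeasible or unbounded.

A *0/1 model* is $\max\{\theta\cdot\xi:\xi\in X\}$ with $\emptyset\ne X\subseteq\{0,1\}^d$ and $\Theta=\mathbb R^d$.

### 2.2 Fixed-region LP models

The size question is trivial in two cases. If data may enter the constraints, the LP with constraint $y=\theta$ hands the data to $F$. If the objective may be an arbitrary function of the data, that function can solve the target and point to the right vertex of a cube. We exclude both.

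**Definition 2 (Fixed-region LP model).** A fixed-region LP model has the form
$$\mathcal L(\theta)=\max\{(c_0+C\theta)\cdot y:\ y\in Y\},$$
where $c_0$, $C$ and the polyhedron $Y$ do not depend on $\theta$. Its *size* is the number of inequalities describing $Y$.

**Question.** How large must a fixed-region LP model $\mathcal L$ be if $\mathcal L\to\mathcal M$ for a given 0/1 model $\mathcal M$?

### 2.3 Limitations of known constructions

- **(Limitation 1) Exponential size.** The zonotope generated by $\{0,\pm1\}^d$ serves all 0/1 models (see Onn and Rothblum, 2004), but it has exponentially many generators.
- **(Limitation 2) Bounded precision.** A polyhedral approximation of the ball (Ben-Tal and Nemirovski, 2001) reveals polynomially many digits of $\theta/\|\theta\|$. This suffices for integer data of bounded length. For unrestricted data, two solutions can differ in value by an arbitrarily small fraction of $\|\theta\|$.
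- **(Limitation 3) Easy targets only.** A virtual extended formulation of small encoding size gives an efficient optimization algorithm (Hertrich and Loho, 2024). The TSP therefore has none unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 3 Methodology

### 3.1 Construction principle

Let $\mathcal V_{d,N}=\{v\in\mathbb Z^d:\|v\|_\infty\le N\}$, where $N\ge1$ is an integer.

**Definition 3 (Surrogate).** A vector $z\in\mathbb R^d$ is an *$N$-surrogate* of $\theta\in\mathbb R^d$ if
$$v\cdot\theta>0\ \Longrightarrow\ v\cdot z\ge1\qquad\text{for all }v\in\mathcal V_{d,N}.$$

Frank and Tardos (1987) gave an algorithm that computes a short integer surrogate of a rational vector. Our main theorem obtains a surrogate of every real vector from one linear optimization over a fixed polytope.

**Theorem 3.1.** *Given $d$ and $N$, one can construct, in deterministic time polynomial in $d$ and $\log N$, a rational linear system with the following property. It defines a nonempty polytope $U_{d,N}$ whose variables include two blocks $x,z\in\mathbb R^d$. For every $\theta\in\mathbb R^d$ and every maximizer of $\theta\cdot x$ over $U_{d,N}$, the block $z$ is an $N$-surrogate of $\theta$.*

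The theorem covers data with ties, and optimal solutions that are not vertices. The rest of this section outlines the construction. The proof is in Appendix B.

### 3.2 Rounding one scale at a time

The leading digits of $\theta$ settle the sign of $v\cdot\theta$ for all $v\in\mathcal V_{d,N}$ outside some proper rational subspace $V_2$. Lattice reduction finds $V_2$, together with an integer vector $p_1\perp V_2$ that records the settled signs. We project $\theta$ onto $V_2$ and repeat. After at most $d$ stages the projection vanishes, and $\sum_jK^{d-j}p_j$ is a surrogate for large $K$. Example 1 in Appendix D illustrates the stages.

### 3.3 A sufficient condition for exact computation

An LP can read digits by optimizing over a deformed cube, and it can process them with a relaxed Boolean circuit. The relaxation is exact only when the digits are integral. We show that optimality forces integrality if, at every stage, the normalized projected data stay away from the grid on which the digits change. We call one such chain of $d$ stages a *thread*.

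Every thread fails on some data, so we use several threads with shifted grids. The difficulty is that the input to a later stage depends on the shift used earlier, so all shifts might fail. We prevent this by making every computed subspace belong to a list of $O(d^3)$ subspaces that depends on $\theta$ and not on the shift. Then $O(d^4)$ shifts suffice.

### 3.4 The universal LP

Each thread also has *alarm* variables. If the thread fails, optimality forces one of its alarms to equal $1$, and this removes the thread from the output.

**Algorithm 1: Construction of $U_{d,N}$**

1. Choose $T=O(d^4)$ equally spaced grid shifts.
2. For each shift $t$, write the constraints of a thread, with objective block $x^{(t)}$.
3. Set $x=\sum_t x^{(t)}$.
4. Add weights $\omega_t\ge0$ with $\sum_t\omega_t=1$, and require $\omega_t\le1-a$ for every alarm $a$ of thread $t$.
5. Set $z$ equal to a linear relaxation of $\sum_t\omega_t\sum_jK^{d-j}p_j^{(t)}$.

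**Efficiency of the construction.** The LP contains circuits for lattice reduction, so its size is a polynomial of high degree. It is not intended for computation. See Appendix B.6.

## 4 Consequences and Analysis

The proofs for this section are in Appendix C.

### 4.1 Universality

**Theorem 4.1.**

(a) *For every $d$ there is one fixed-region LP model $\mathcal L$, constructible in time polynomial in $d$, such that $\mathcal L\to\mathcal M$ for every 0/1 model $\mathcal M$ on $d$ variables.*

(b) *For all positive integers $d,\Delta$ there is one fixed-region LP model, constructible in time polynomial in $d$ and $\log\Delta$, that reduces losslessly to every model*
$$\max\{c(\theta)\cdot\xi:\ A(\theta)\xi\le b(\theta),\ \xi\in\mathbb Z^n,\ \|\xi\|_1\le\Delta\}$$
*whose entries are affine functions of $\theta\in\mathbb R^d$ with integer coefficients in $[-\Delta,\Delta]$. The common support is the set of all $\theta$ for which $A(\theta)$ and $b(\theta)$ are integral and the instance is feasible.*

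(c) *Given a rational system defining a nonempty set $X=\{\xi\in\mathbb R^p\times\mathbb Z^{d-p}:A\xi\le b\}$, one can construct in polynomial time a fixed-region LP model that reduces losslessly to $\max\{\theta\cdot\xi:\xi\in X\}$ on $\Theta=\mathbb R^d$.*

Part (b) includes knapsack and bin packing with integer sizes and capacities as data, with no bound on their magnitude. Its integrality condition cannot be dropped (Example 2).

In each part, $F$ reads the block $z$ and solves one instance built from it. The computational difficulty of the target thus lies in $F$, and the theorem does not conflict with $\mathrm P\ne\mathrm{NP}$.

### 4.2 Minkowski summands

A polytope $P$ is a *Minkowski summand* of $R$ if $P+P'=R$ for some polytope $P'$. The *extension complexity* of $R$ is the least number of inequalities describing a polyhedron that projects onto $R$.

**Corollary 4.2.** *For all $d,N$ there is a polytope $R\subseteq\mathbb R^d$, of extension complexity polynomial in $d$ and $\log N$, whose normal fan refines that of every polytope with edges parallel to vectors in $\mathcal V_{d,N}$. In particular, all 0/1 polytopes in $\mathbb R^d$ are Minkowski summands of a single polytope of extension complexity polynomial in $d$.*

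**Table 1.** Fixed-region LP models that reduce losslessly to 0/1 models.

| Source LP | Targets served by one LP | Data | Size |
|---|---|---|---|
| Zonotope | all 0/1 models | all real | exponential |
| Polyhedral ball | all 0/1 models | integers of bounded length | polynomial in $d$ and the length |
| Permutahedron | all matroid base models | all real | $O(d\log d)$ |
| Virtual extended formulation | one efficiently solvable model | all real | polynomial |
| **Theorem 4.1(a)** | **all 0/1 models** | **all real** | **polynomial** |

### 4.3 Lower bounds

**Proposition 4.3.** *Any system with the property in Theorem 3.1 has at least $\binom d2\log_2(2N+1)$ inequalities. Any model $\mathcal L$ as in Theorem 4.1(a) has size at least $\binom d2\log_23$.*

Wang et al. note that isomorphic models reduce to each other in both directions. Requiring both directions changes the answer to our question.

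**Theorem 4.4.** *Let $\mathcal M_n$ be the 0/1 model of maximum-weight matching in the complete graph on $n\ge2$ vertices. If a fixed-region LP model satisfies both $\mathcal L\to\mathcal M_n$ and $\mathcal M_n\to\mathcal L$, then it has size $2^{\Omega(n)}$.*

## 5 Conclusion

One LP of polynomial size reduces losslessly to every 0/1 model with the same number of variables. A one-way lossless reduction therefore cannot certify that a candidate formulates a given problem, even if the candidate is small and receives the data only through its objective. Mutual reducibility is much more restrictive. Two questions remain open: the least size of a universal LP, and whether Theorem 3.1 can hold with $z=x$.

## References

- C. Audet, P. Hansen, B. Jaumard, G. Savard (1997). Links between linear bilevel and mixed 0–1 programming problems. *J. Optim. Theory Appl.* 93.
- D. Avis, D. Bremner, H. R. Tiwary, O. Watanabe (2019). Polynomial size linear programs for problems in P. *Discrete Appl. Math.* 265.
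- A. Ben-Tal, A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26.
- A. E. Black, C. Hertrich, S. Kober, G. Loho (2026). Two linear programs are better than one. arXiv:2610.15909.
- S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf (2015). Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62.
- A. Frank, É. Tardos (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7.
- M. X. Goemans (2015). Smallest compact formulation for the permutahedron. *Math. Program.* 153.
- B. Grünbaum (2003). *Convex Polytopes*, 2nd ed. Springer.
- J. Håstad, B. Just, J. C. Lagarias, C. P. Schnorr (1989). Polynomial time algorithms for finding integer relations among real numbers. *SIAM J. Comput.* 18.
- C. Hertrich, G. Loho (2024). Neural networks and (virtual) extended formulations. arXiv:2411.03006.
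- D. S. Hochbaum, W. Maass (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32.
- V. Klee, G. J. Minty (1972). How good is the simplex algorithm? In *Inequalities III*.
- A. K. Lenstra, H. W. Lenstra, L. Lovász (1982). Factoring polynomials with rational coefficients. *Math. Ann.* 261.
- G. P. McCormick (1976). Computability of global solutions to factorable nonconvex programs I. *Math. Program.* 10.
- R. R. Meyer (1974). On the existence of optimal solutions to integer and mixed-integer programming problems. *Math. Program.* 7.
- S. Muroga (1971). *Threshold Logic and Its Applications*. Wiley.
- S. Onn, U. G. Rothblum (2004). Convex combinatorial optimization. *Discrete Comput. Geom.* 32.
- H. Robbins, C. Lawless, M. Udell, E. Vitercik (2026). FLARE: Verifying MILP reformulations with LLM-based theorem proving. arXiv:2608.25220.
- T. Rothvoss (2017). The matching polytope has exponential extension complexity. *J. ACM* 64.
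- M. Saks, S. Zhou (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.* 58.
- A. Schrijver (1986). *Theory of Linear and Integer Programming*. Wiley.
- L. G. Valiant (1982). Reducibility by algebraic projections. *Enseign. Math.* 28.
- VEF (2026). *Virtual extended formulations from efficient optimization*. arXiv:2612.21167.
- Z. Wang, Z. Zhu, et al. (2025). ORGEval: Graph-theoretic evaluation of LLMs in optimization modeling. arXiv:2510.27610.
- H. Zhai, C. Lawless, E. Vitercik, L. Leqi (2025). EquivaMap: Leveraging LLMs for automatic equivalence checking of optimization formulations. *ICML*.

## Appendix A. Related Work

**Modeling equivalence.** Audet et al. (1997), Zhai et al. (2025) and Robbins et al. (2026) define reformulations through solution maps that may depend on the instance but must be efficiently computable. In the definition of Wang et al., the map may be expensive but cannot see the data. This makes our question one about normal fans.

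**Extended formulations and summands.** Fiorini et al. (2015) and Rothvoss (2017) proved that the cut, TSP and matching polytopes have no small extended formulations. Hertrich and Loho (2024) used matroids to show that a summand can have much larger extension complexity than the sum. They also introduced virtual extended formulations, in which $P+P'=R$ and both $P'$ and $R$ have small formulations.

The closest result is VEF (2026). It turns efficient optimization over $P$ into a small exact $(\max,+,-)$ circuit for the support function of $P$, and hence into a small virtual extended formulation. The principle that a discrete algorithm can yield a small polyhedral object that is exact on all real inputs is therefore not ours. Circuits for support functions cannot cover all 0/1 polytopes, since some need exponential size (Black et al., 2026). Our construction evaluates no support function and gives no bound on $P'$. To our knowledge, no superpolynomial-size barrier or polynomial-size construction was previously known for a polytope having the TSP or cut polytope as a summand.

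**Tools.** Rounding scale by scale is the idea of Frank and Tardos (1987). Finding near-relations by lattice reduction follows Lenstra et al. (1982) and Håstad et al. (1989). The digit reader is a variant of the cube of Klee and Minty (1972), and its folding recursion resembles that of Ben-Tal and Nemirovski (2001). The relaxations of products and circuits come from McCormick (1976) and Valiant (1982). Avis et al. (2019) use the objective to force the input bits of such a circuit, for data given in binary. Shifted grids go back to Hochbaum and Maass (1985), and reusing one shift across stages is in the spirit of Saks and Zhou (1999).

## Appendix B. Proof of Theorem 3.1

### B.1 Parameters

We write $\|\cdot\|$ for the Euclidean norm and $P_V$ for the orthogonal projection onto $V$. For $r\ne0$, put $\hat r=r/\|r\|_1$. A rational subspace $V$ is represented by a basis of the lattice $V\cap\mathbb Z^d$. Set
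$$\Gamma=2^{d+3},\qquad L=d(2d+1),\qquad H_\ell=dN\,\Gamma^{L-\ell}\quad(0\le\ell\le L),$$
$$Q=dH_0^{\,d},\qquad G=\Gamma dNQ,\qquad \tau_m=G^{-m-1},\qquad T=d(d+1)(L+1)+1 .$$
Let $k$ be the least integer with $\gamma:=2^{2-k}\le\tau_{2d+1}/(dH_0)$. Put $\delta=\gamma/(2T)$, and $\eta_t=t\gamma/T$ for $0\le t<T$. All these numbers have length polynomial in $d$ and $\log N$.

### B.2 One rounding stage

**Lemma B.1.** *Let $y\in\mathbb R^d$. If $E$ is spanned by integer vectors $u$ with $\|u\|\le H_0$ and $|u\cdot y|\le\tau$, then $\|P_Ey\|\le Q\tau$.*

*Proof.* Choose a basis $u_1,\dots,u_q$ of $E$ among these vectors, and let $u_i^\dagger$ be the dual basis in $E$. Then $P_Ey=\sum_i(u_i\cdot y)u_i^\dagger$. The norm of $u_i^\dagger$ is the volume spanned by the other basis vectors divided by the volume spanned by all of them. The numerator is at most $H_0^{q-1}$. The denominator is the square root of a positive integer. $\square$

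We use the following result of Lenstra et al. (1982). From a basis of a rational lattice one can compute, in polynomial time, a basis $f_1,f_2,\dots$ whose Gram–Schmidt vectors satisfy $\|f_i\|\le2^{(j-1)/2}\|f_j^*\|$ for all $i\le j$.

**Lemma B.2.** *Let $V$ be a rational subspace and $y\in\mathbb R^d$. For rational $h,\tau>0$, put*
$$S(h,\tau)=\operatorname{span}\{u\in V\cap\mathbb Z^d:\ \|u\|\le h,\ |u\cdot y|\le\tau\}.$$
*From $V,h,\tau$ and a rational $\tilde y$ with $\|\tilde y-y\|\le\tau/h$, one can compute in polynomial time a subspace $E$ with*
$$S(h,\tau)\subseteq E\subseteq S(\Gamma h,\Gamma\tau).$$
*The computed basis of $E\cap\mathbb Z^d$ consists of vectors of norm at most $\Gamma h$.*

*Proof.* Reduce the lattice $\{(u/h,\ u\cdot\tilde y/\tau):u\in V\cap\mathbb Z^d\}$, and let $u_i$ correspond to the basis vector $f_i$. Let $q$ be the largest index with $\|f_q^*\|\le3$, or $q=0$ if there is none. Put $E=\operatorname{span}(u_1,\dots,u_q)$. These vectors form a basis of $E\cap\mathbb Z^d$.

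A lattice vector outside $\operatorname{span}(f_1,\dots,f_q)$ has length at least $\|f_i^*\|>3$ for some $i>q$. Each generator $u$ of $S(h,\tau)$ has $|u\cdot\tilde y|\le2\tau$, so it gives a lattice vector of length at most $\sqrt5$. Hence $S(h,\tau)\subseteq E$.

For $i\le q$ we have $\|f_i\|\le3\cdot2^{d/2}$. Therefore $\|u_i\|\le3\cdot2^{d/2}h$ and $|u_i\cdot y|\le6\cdot2^{d/2}\tau$. Both factors are at most $\Gamma$. $\square$

**Definition B.1 (Admissible pair).** For $\theta\in\mathbb R^d$, $0\le\ell\le L$ and $\tau>0$, let
$$W_\theta(\ell,\tau)=\operatorname{span}\{u\in\mathbb Z^d:\ \|u\|\le H_\ell,\ |u\cdot\theta|\le\tau\}.$$
A pair $(\ell,V)$ is *admissible* for $\theta$ if $V=W_\theta(\ell,\tau)$ for some $\tau>0$.

The pair $(0,\mathbb R^d)$ is admissible. For fixed $\ell$, the spaces $W_\theta(\ell,\tau)$ increase with $\tau$. Thus each $\theta$ has at most $(d+1)(L+1)$ admissible pairs.

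**Lemma B.3.** *Let $(\ell,V)$ be admissible for $\theta$, with $\ell+2d+1\le L$ and $r=P_V\theta\ne0$. From $\ell$, $V$ and a rational $\tilde r$ with $\|\tilde r-\hat r\|_\infty\le\gamma$, one can compute in polynomial time a pair $(\ell',V')$ and a vector $p\in\mathbb Z^d$ such that:*

1. *$(\ell',V')$ is admissible for $\theta$, $\ell'\le\ell+2d$, and $V'\subsetneq V$;*
2. *$p\perp V'$;*
3. *if $v\in\mathcal V_{d,N}\cap(V\setminus V')$ and $v\cdot\theta>0$, then $v\cdot p\ge1$.*

*The computed basis of $V'\cap\mathbb Z^d$ consists of vectors of norm at most $H_0$.*

*Proof.* Use the notation of Lemma B.2 with $y=\hat r$, and put $S_m=S(H_{\ell+m},\tau_m)$ for $0\le m\le2d+1$. Since $\|\tilde r-\hat r\|\le\tau_{2d+1}/H_0$ and $G\ge\Gamma$, that lemma computes subspaces $E_m$ with
$$S_0\supseteq E_1\supseteq S_1\supseteq E_2\supseteq\dots\supseteq E_{2d+1}\supseteq S_{2d+1}.$$

If $S_0=V$, Lemma B.1 gives $\|\hat r\|\le Q/G<1/d$, contradicting $\|\hat r\|_1=1$. So $S_0\subsetneq V$. The $d+1$ spaces $E_1,E_3,\dots,E_{2d+1}$ have dimension less than $d$, so $E_m=E_{m+2}$ for some $m\le2d-1$. Take the least such $m$, and set
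$$\ell'=\ell+m,\qquad V'=E_m=S_m=S_{m+1}.$$

To check admissibility, write $V=W_\theta(\ell,\tau)$ and $s=\|r\|_1$. Lemma B.1 gives $s\le dQ\tau$, so $s\tau_m\le\tau$. Every generator of $W_\theta(\ell',s\tau_m)$ therefore lies in $V$. For $u\in V$ we have $u\cdot\theta=s\,(u\cdot\hat r)$. Hence $W_\theta(\ell',s\tau_m)=S_m=V'$, which proves (1).

Let $\tilde p=\tilde r-P_{V'}\tilde r$, and obtain $p$ by clearing denominators with a positive integer. Then (2) holds.

Let $v$ be as in (3). Since $\|v\|\le dN\le H_{\ell'}$ and $v\in V\setminus S_m$, we have $v\cdot\hat r>\tau_m$. Applying Lemma B.1 to $V'=S_{m+1}$ gives
$$|v\cdot(\tilde p-\hat r)|\le dN\big(\|\tilde r-\hat r\|+\|P_{V'}\hat r\|\big)\le dN(1+Q)\tau_{m+1}<\tau_m .$$
So $v\cdot\tilde p>0$, and the integer $v\cdot p$ is at least $1$. $\square$

### B.3 Reading digits

Put $n=k+2$. Let $\mathcal C$ be the set of $(q,e)\in\mathbb R^n\times[0,1]^n$ satisfying
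$$h_l-q_l\ge1-e_l,\qquad h_l+q_l\ge e_l\qquad(1\le l\le n),$$
where $h_l$ abbreviates $2^{n-l}+q_{l+1}$ and $q_{n+1}=0$. These inequalities imply $|q_l|\le h_l$. Downward induction gives $|q_l|\le2^{n-l+1}-1$ and $h_l\ge1$.

For any $\beta\in\{0,1\}^n$, setting $e=\beta$ and $q_l=(2\beta_l-1)h_l$ for $l=n,\dots,1$ gives a point of $\mathcal C$. We call it the *point of $\beta$*.

**Lemma B.4.** *Given reals $\rho_1,\alpha_1,\dots,\alpha_{n-1}$, define $\rho_{l+1}=|\rho_l|-\alpha_l$. Let $\beta_l=1$ if $\rho_l>0$, and $\beta_l=0$ otherwise. Put*
$$\varphi(q)=\rho_1q_1-\sum_{l<n}\alpha_lq_{l+1},\qquad\varphi^*=\sum_{l\le n}2^{n-l}|\rho_l|.$$
*Then every $(q,e)\in\mathcal C$ satisfies $\varphi(q)\le\varphi^*-\sum_l|\rho_l|\,|e_l-\beta_l|$, and the point of $\beta$ attains $\varphi^*$.*

*Proof.* Substituting $|\rho_l|=\rho_{l+1}+\alpha_l$ gives
$$\varphi^*-\varphi(q)=\sum_{l\le n}\big(|\rho_l|h_l-\rho_lq_l\big).$$
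If $\rho_l>0$, the $l$-th term is $|\rho_l|(h_l-q_l)\ge|\rho_l|(1-e_l)$. Otherwise it is $|\rho_l|(h_l+q_l)\ge|\rho_l|e_l$. Every term vanishes at the point of $\beta$. $\square$

From now on, $\alpha_l=2^{1-l}$ for $l\le k$, and $\alpha_{k+1}=\gamma/2-\delta$.

The *reader* with shift $\eta_t$ has two copies $(q^i,e^i)$ and $(\bar q^i,\bar e^i)$ of $\mathcal C$ for each $i\le d$. It also has a vector $w\in\mathbb R^d$, constrained by
$$|w_i-q^i_1-\bar q^i_1|\le\kappa,\qquad \kappa=6d\,2^n+\sum_{\text{all }2d\text{ copies}}\Big(\eta_tq_1-\sum_{l<n}\alpha_lq_{l+1}\Big).$$
Each summand has absolute value at most $3\cdot2^n$. Hence $\kappa\ge0$ and $\|w\|_\infty\le\Omega/2$, where $\Omega=28d\,2^n$.

The *digits* of the reader are $e=(e^i_l)_{i\le d,\,l\le k}$. Its *alarms* are $a_i=\bar e^i_n$. Every reader has a feasible point with $a=0$.

Call $t$ *clean* for $r\ne0$ if $\operatorname{dist}(\hat r_i+\eta_t,\gamma\mathbb Z)\ge\delta$ for all $i$.

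**Lemma B.5.** *Let $r\ne0$.*

(a) *If $t$ is clean for $r$, the reader has a point with $w=w^*$, $a=0$ and $e=\beta(r)\in\{0,1\}^{dk}$ such that every point of the reader satisfies*
$$r\cdot w\le r\cdot w^*-\delta\,\|r\|_1\,\|e-\beta(r)\|_1 .$$
*From $\beta(r)$ and $t$ one can compute, in polynomial time, a rational $\tilde r$ with $\|\tilde r-\hat r\|_\infty\le\gamma$.*

(b) *If $t$ is not clean for $r$, then any point with all alarms less than $1$ can be replaced by a point with the same digits and larger $r\cdot w$.*

*Proof.* Fix the points in the $2d$ copies. The maximum of $r\cdot w$ is then
$$\sum_ir_i(q_1^i+\bar q_1^i)+\|r\|_1\kappa=\|r\|_1\Big(6d\,2^n+\sum_{\text{copies}}\varphi(q)\Big),\tag{1}$$
where both copies for coordinate $i$ use $\rho_1=\hat r_i+\eta_t\in[-2,2]$.

Fix $i$, and let $\lambda=\operatorname{dist}(\rho_1,\gamma\mathbb Z)$. By induction, $|\rho_l|\le2^{2-l}$ for $l\le k+1$. For $l\le k$ we have $\rho_l\in\pm\rho_1+\gamma\mathbb Z$, and hence $|\rho_l|\ge\lambda$. Since $|\rho_k|\le\gamma$ and $\alpha_k=\gamma/2$, we get $|\rho_{k+1}|=\gamma/2-\lambda$. Therefore $\rho_n=\delta-\lambda$.

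In case (a), every coordinate has $|\rho_l|\ge\delta$ for $l\le k$, and $\rho_n\le0$. Put each copy at the maximizing point of Lemma B.4, and choose $w^*$ attaining (1). The alarms are $0$, and Lemma B.4 gives the stated inequality. To decode, run the recursion $\rho_l=(2\beta_l-1)(\rho_{l+1}+\alpha_l)$ for $l=k,\dots,1$, starting with $0$ in place of $\rho_{k+1}$. Then subtract $\eta_t$. The error is at most $\gamma/2$.

In case (b), some coordinate $i$ has $\rho_n>0$. Since $a_i<1$, Lemma B.4 gives $\varphi(\bar q^i)<\varphi^*$. Move this copy to its maximizing point, and choose $w$ attaining (1). This increases $r\cdot w$ and changes no digit. $\square$

### B.4 One thread

Fix a shift $\eta_t$.

**The circuit.** Consider the following computation on strings $\beta_1,\dots,\beta_d\in\{0,1\}^{dk}$. Start from $(\ell_1,V_1)=(0,\mathbb R^d)$. At stage $j$, decode $\tilde r$ from $\beta_j$, and run the algorithm of Lemma B.3 to obtain $(\ell_{j+1},V_{j+1})$ and $p_j$. Also compute an integer matrix $B_j$ that is a positive multiple of $P_{V_{j+1}}$.

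When the hypotheses of Lemma B.3 hold, all stored basis vectors have norm at most $H_0$. One polynomial therefore bounds the running time and the output length of every stage. On other inputs, we stop the stage at these bounds.

Convert the computation into a polynomial-size circuit of AND and NOT gates, in which the gates of stage $j$ depend only on $\beta_1,\dots,\beta_j$. Each entry of $B_j$ and $p_j$ is output in the form $\sum_{\nu=0}^{D-1}2^\nu(f^+_\nu-f^-_\nu)$, with bits $f_\nu^\pm$ and a polynomial $D$ common to all threads.

**Definition B.2 (Run).** The *run* of thread $t$ on $\theta$ starts with $r_1=\theta$. At stage $j$:

- if $r_j=0$, the run *succeeds*, with length $J=j-1$;
- if $r_j\neq0$ and $t$ is not clean for $r_j$, the run *fails*;
- otherwise the stage is *completed*, with $\beta_j=\beta(r_j)$ and $r_{j+1}=B_jr_j$.

By induction, Lemma B.3 applies at each completed stage. Indeed, $(\ell_j,V_j)$ is admissible for $\theta$, we have $\ell_j\le2d(j-1)$ and $\dim V_j\le d-j+1$, and $r_j$ is a positive multiple of $P_{V_j}\theta$. In particular, $r_j\ne0$ implies $j\le d$.

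**Lemma B.6.** *For every $\theta$, the run of some thread succeeds.*

*Proof.* If the run of $t$ fails, then $t$ is not clean for $P_V\theta\ne0$, for some admissible pair $(\ell,V)$. The shifts are spaced $2\delta$ apart modulo $\gamma$, so each coordinate of $P_V\theta$ excludes at most one shift. Thus at most $d(d+1)(L+1)<T$ runs fail. $\square$

**The constraints.** For expressions $f,f'$ with values in $[0,1]$, let $f\odot f'$ denote a new *product variable* subject to
$$\max(0,f+f'-1)\le f\odot f'\le\min(f,f').$$
This interval is nonempty, and it equals $\{ff'\}$ when $f\in\{0,1\}$. For $|\zeta|\le\Omega$, put
$$\langle f,\zeta\rangle=\Omega\Big(2\big(f\odot(\tfrac12+\tfrac{\zeta}{2\Omega})\big)-f\Big).$$
This expression lies in $[-\Omega,\Omega]$, and it equals $f\zeta$ when $f\in\{0,1\}$.

The thread has $d$ readers with shift $\eta_t$. We write $w_j,e_j,a_j$ for the blocks of reader $j$. Feed $e_1,\dots,e_d$ into the circuit, replacing NOT by $1-f$ and AND by $\odot$. Then define
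$$x_{d+1}=0,\qquad x_j=w_j+\varepsilon\,[B_jx_{j+1}]\qquad(j=d,\dots,1).$$
Here $[B_jx_{j+1}]$ is the matrix-vector product expanded in the output bits of $B_j$, with each product of a bit $f$ and a coordinate $\zeta$ replaced by $\langle f,\zeta\rangle$. The objective of the thread is $\theta\cdot x_1$.

It remains to choose $\varepsilon$. Let $g$ be the number of product variables in the thread, and put
$$\Lambda=3\Omega d\,2^{D+1},\qquad\varepsilon=\frac{\delta}{2^{g+1}\Lambda}.$$
Each coordinate of $[B_jx_{j+1}]$ has absolute value at most $\Lambda$. As an affine function of the digits and product variables, it has coefficients of total absolute value at most $\Lambda$.

It follows that $\|x_j\|_\infty\le\Omega$. It also follows that every argument of a product variable is an affine function with coefficients of total absolute value at most $1$.

Order the product variables as follows: first the gates in topological order, then those in $[B_dx_{d+1}],\dots,[B_1x_2]$. Any choice of reader points extends to a feasible point of the thread, by choosing the product variables in this order.

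Suppose the run completes the stages before $j$, and a feasible point has $e_l=\beta_l$ for all $l<j$. The bits of $B_l$ and $p_l$ are then exact for $l<j$. The matrices $B_l$ are symmetric, so
$$\theta\cdot x_1=\sum_{l<j}\varepsilon^{l-1}r_l\cdot w_l+\varepsilon^{j-1}r_j\cdot x_j.\tag{2}$$

**Lemma B.7.** *In the situation of (2), with $j\le d$, replace the point of reader $j$ by one with blocks $w_j',e_j'$, and keep the other readers fixed. The product variables can be chosen so that the point remains feasible and the objective increases by at least*
$$\varepsilon^{j-1}\Big(r_j\cdot(w_j'-w_j)-\tfrac\delta2\,\|r_j\|_1\,\|e_j'-e_j\|_1\Big).$$

*Proof.* Process the product variables in order, up to and including those of $[B_jx_{j+1}]$. Move each to the nearest point of its new interval. None of these intervals depends on $w_j$.

If all digits and all earlier product variables have moved by at most $\sigma$, the endpoints of the next interval move by at most $2\sigma$. Hence every processed variable moves by at most $2^g\|e'_j-e_j\|_1$. Each coordinate of $\varepsilon[B_jx_{j+1}]$ therefore moves by at most $\frac\delta2\|e_j'-e_j\|_1$.

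The bits of $B_1,\dots,B_{j-1}$ remain exact. Set the remaining product variables to the exact products. Equation (2) holds before and after the change, which gives the bound. $\square$

**Lemma B.8.** *Consider the maximizers of $\theta\cdot x_1$ over the thread.*

(a) *If the run succeeds with length $J$, every maximizer has $e_j=\beta_j$ for all $j\le J$, and some maximizer has all alarms equal to $0$.*

(b) *If the run fails, every maximizer has an alarm equal to $1$.*

*Proof.* Fix a maximizer. We claim that $e_j=\beta_j$ at every completed stage. Otherwise take the first completed stage with $e_j\ne\beta_j$, and move reader $j$ to the point given by Lemma B.5(a). By Lemma B.7, the objective increases by at least
$$\varepsilon^{j-1}\tfrac\delta2\,\|r_j\|_1\|e_j-\beta_j\|_1>0,$$
a contradiction.

Suppose the run succeeds. Since $r_{J+1}=0$, equation (2) shows that the objective equals $\sum_{j\le J}\varepsilon^{j-1}r_j\cdot w_j$ at every feasible point with these digits. Put the readers $j\le J$ at the points of Lemma B.5(a), and put the other readers at any points with zero alarms. Any feasible extension is a maximizer. This proves (a).

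Suppose the run fails at stage $j$. If all alarms of reader $j$ were less than $1$, Lemmas B.5(b) and B.7 would give a better point. This proves (b). $\square$

### B.5 Combining the threads

Take all $T$ threads on disjoint variables, and set $x=\sum_tx_1^{(t)}$. Add weights $\omega_t\ge0$ with $\sum_t\omega_t=1$, and require $\omega_t\le1-a$ for every alarm $a$ of thread $t$.

Define $[\omega_tp_j^{(t)}]$ coordinatewise as $\sum_{\nu<D}2^\nu(f_\nu^+\odot\omega_t-f_\nu^-\odot\omega_t)$, using the output bits of $p_j^{(t)}$. Its coordinates always have absolute value at most $2^D\omega_t$. It equals $\omega_tp_j^{(t)}$ when those bits are exact. With $K=4dN2^D$, set
$$z^{(t)}=\sum_{j=1}^dK^{d-j}\,[\omega_tp_j^{(t)}],\qquad z=\sum_tz^{(t)} .$$
These constraints define $U_{d,N}$. All variables are bounded.

Fix $\theta$. By Lemmas B.6 and B.8(a), we can choose a maximizer in every thread so that one thread has all alarms $0$. Giving that thread weight $1$ yields a feasible point of $U_{d,N}$. Thus the optimum over $U_{d,N}$ is the sum of the optima of the threads. Consequently, every maximizer over $U_{d,N}$ restricts to a maximizer in each thread.

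Fix such a maximizer, and let $v\in\mathcal V_{d,N}$ satisfy $v\cdot\theta>0$. We show that $v\cdot z^{(t)}\ge\omega_t$ for every $t$.

If the run of $t$ fails, Lemma B.8(b) gives $\omega_t=0$, and hence $z^{(t)}=0$.

If it succeeds with length $J$, then $\theta\perp V_{J+1}$, so $v\notin V_{J+1}$. Choose $j\le J$ with $v\in V_j\setminus V_{j+1}$. The bits of $p_1,\dots,p_j$ are exact by Lemma B.8(a). Lemma B.3 gives $v\cdot p_l=0$ for $l<j$, and $v\cdot p_j\ge1$. Therefore
$$v\cdot z^{(t)}\ge\omega_t\Big(K^{d-j}-dN2^D\sum_{l=j+1}^dK^{d-l}\Big).$$
The bracket equals $1$ if $j=d$, and is at least $K^{d-j}/2\ge1$ otherwise.

Summing over $t$ gives $v\cdot z\ge1$.

### B.6 Complexity analysis

There are $O(d^4)$ threads, each with $d$ stages. A reader has $O(dk)$ constraints, where $k=O(d^5+d^2\log N)$. A stage performs $2d+1$ lattice reductions on inputs of polynomial length, so its circuit can be generated in polynomial time. Hence $D$, $g$ and $\log(1/\varepsilon)$ are polynomial in $d$ and $\log N$, and the whole system can be written in polynomial time. This completes the proof of Theorem 3.1. $\square$

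## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

**(a)** Maximize $\theta\cdot x$ over $U_{d,1}$, and let $F$ return a maximizer $\xi$ of $z\cdot\xi$ over $X$. If some $\xi'\in X$ had $\theta\cdot(\xi'-\xi)>0$, then $z\cdot(\xi'-\xi)\ge1$, a contradiction.

**(b)** Put $N=5\Delta^2$, and maximize $(\theta,1)\cdot x$ over $U_{d+1,N}$. In an optimal solution, write $z=(z',z_0)$. The last unit vector shows that $z_0\ge1$. Put $\theta'=z'/z_0$. Any affine function with integer coefficients in $[-N,N]$ that is nonzero at $\theta$ has the same sign at $\theta'$.

Let $\theta$ lie in the support. For each row $i$ and each integer vector $\xi$ with $\|\xi\|_1\le\Delta$, consider the affine function $2(b_i(\cdot)-A_i(\cdot)\xi)+1$. Its coefficients lie in $[-N,N]$. Its value at $\theta$ is an odd integer, which is positive exactly when $\xi$ satisfies row $i$. Hence the feasible set at $\theta$ is
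$$\{\xi\in\mathbb Z^n:\ \|\xi\|_1\le\Delta,\ A(\theta')\xi\le b(\theta')+\tfrac12\mathbf 1\}.$$

Let $F$ return a maximizer $\xi$ of $c(\theta')\cdot\xi$ over this set, and define $F$ arbitrarily at points where this rule does not apply. For feasible $\xi'$, the function $c(\cdot)\cdot(\xi'-\xi)$ also has coefficients in $[-N,N]$. It is not positive at $\theta'$, so it is not positive at $\theta$.

**(c)** We first truncate $X$, following Meyer (1974). The polyhedron $\{A\xi\le b\}$ is the sum of a polytope and the cone $C_0=\{r:Ar\le0\}$. The vertices of the polytope and integer generators of $C_0$ can be taken of polynomial length (Schrijver, 1986, Chapter 10).

Write a point of $X$ using at most $d$ of these generators, and subtract the integer parts of their coefficients. The result is again in $X$. Thus $X\subseteq X'+C_0$, where $X'=X\cap[-\Delta,\Delta]^d$ and the integer $\Delta$ is computable in polynomial time.

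Adding an integer generator of $C_0$ preserves $X$. So the target is bounded exactly when $\theta\cdot r\le0$ on $C_0$. In that case every maximizer over $X'$ is optimal over $X$.

Each vertex of the polytope $\operatorname{conv}X'$ is a vertex of a slice obtained by fixing the integer variables, and so has polynomial length. Hence all differences of vertices are parallel to vectors in $\mathcal V_{d,N}$, for an $N$ computable in polynomial time.

Take the LP that maximizes $\theta\cdot(x+r)$ over $U_{d,N}\times C_0$. It is bounded exactly when the target is. Its optimal solutions maximize $\theta\cdot x$ over $U_{d,N}$. Let $F$ return a vertex of $\operatorname{conv}X'$ maximizing $z$. As in (a), this vertex maximizes $\theta$. $\square$

### C.2 Proof of Corollary 4.2

Let $R$ be the projection of $U_{d,N}$ onto $x$, and let $P$ have edges parallel to vectors in $\mathcal V_{d,N}$. Fix a vertex of $R$ and a point of $U_{d,N}$ above it. Its block $z$ is a surrogate of every $\theta$ in the normal cone of that vertex.

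Let $\xi$ be a vertex of $P$ maximizing $z$. If $\xi$ did not maximize such a $\theta$, some edge leaving $\xi$ would have a direction $v\in\mathcal V_{d,N}$ with $v\cdot\theta>0$. Then $v\cdot z\ge1$, a contradiction. So each maximal normal cone of $R$ lies in a normal cone of $P$, which proves the refinement.

If the normal fan of $R$ refines that of $P$, then $P$ is a Minkowski summand of $\lambda R$ for all large $\lambda$. This is Shephard's criterion (Grünbaum, 2003, Chapter 15). Take $N=1$, and choose one $\lambda$ for the finitely many 0/1 polytopes in $\mathbb R^d$. $\square$

### C.3 Proof of Proposition 4.3

We use the classical count of threshold functions (see Muroga, 1971). Let $c_j$ be the number of chambers cut out of $\mathbb R^j$ by the hyperplanes $v^\perp$ with $0\ne v\in\mathcal V_{j,N}$.

In each chamber choose a point $\theta$ with rationally independent coordinates. The $(2N+1)^j$ numbers $v\cdot\theta$ are distinct. Choosing a generic next coordinate in each interval they determine gives points in different chambers of $\mathbb R^{j+1}$, separated by the vectors $(v,-1)$. Thus $c_{j+1}\ge(2N+1)^jc_j$, and $c_d\ge(2N+1)^{\binom d2}$.

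In the setting of Theorem 3.1, data in different chambers have no common surrogate, so their optimal faces are disjoint. For Theorem 4.1(a) the same holds with $N=1$: write a separating vector as $v=\xi-\xi'$ with $\xi,\xi'\in\{0,1\}^d$, and use the model with $X=\{\xi,\xi'\}$. A polyhedron described by $m$ inequalities has at most $2^m$ nonempty faces, so $2^m\ge c_d$. $\square$

### C.4 Proof of Theorem 4.4

Rothvoss (2017) proved that the matching polytope of the complete graph on $n$ vertices has extension complexity $2^{\Omega(n)}$. We combine this with a standard type of indecomposability argument.

Write $\mathcal L$ as in Definition 2, and let $Y_0$ be the optimal face of $\mathcal L(0)$. For a matching $\mu$, let $\chi_\mu$ be its incidence vector, let $y_\mu$ be its image under the reduction $\mathcal M_n\to\mathcal L$, and put $x_\mu=C^\top y_\mu$.

Every matching is optimal at $\theta=0$, so $y_\mu\in Y_0$. The function $c_0\cdot y$ is constant on $Y_0$. If $\mu$ is optimal at $\theta$, we therefore have $\theta\cdot C^\top y\le\theta\cdot x_\mu$ for all $y\in Y_0$. This has two consequences:

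- $C^\top Y_0=\operatorname{conv}\{x_\mu\}$, by separation;
- $\theta\cdot x_\mu=\theta\cdot x_{\mu'}$ whenever $\mu$ and $\mu'$ are both optimal at $\theta$.

Let $\mu$ and $\mu\cup\{e\}$ be matchings with $e\notin\mu$. Both are optimal when $\theta_e=0$, $\theta$ is positive on $\mu$, and $\theta$ is negative elsewhere. These data form an open subset of the hyperplane $\theta_e=0$. Hence $x_{\mu\cup\{e\}}-x_\mu$ is a multiple of $\chi_{\{e\}}$.

Write $x_{\{e\}}-x_\emptyset=\lambda_e\chi_{\{e\}}$. To compute coordinate $e\in\mu$ of $x_\mu$, add the edges of $\mu$ one at a time, starting with $e$. This gives
$$x_\mu=x_\emptyset+\sum_{e\in\mu}\lambda_e\chi_{\{e\}}.$$

If distinct edges $e,f$ share a vertex, then $\{e\}$ and $\{f\}$ are both optimal when $\theta_e=\theta_f=1$ and all other weights are negative. So $\lambda_e=\lambda_f$. By connectivity, all $\lambda_e$ equal one number $\lambda$.

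If $\lambda=0$, all $y_\mu$ have the same objective value for every $\theta$, so $y_\emptyset$ is always optimal. The reduction $\mathcal L\to\mathcal M_n$ would send it to a matching that is optimal for all weights, which is impossible.

Thus $\lambda\ne0$, and the face $Y_0$ projects onto an invertible affine image of the matching polytope. A face needs no more inequalities than $Y$, so the bound of Rothvoss applies. $\square$

## Appendix D. Examples

**Example 1 (Three scales).** Let $N=2$ and $\theta=(1,\ 1+s,\ 1+2s+s^2)$, with $s>0$ far smaller than $\gamma$. The first stage sees a direction close to $(1,1,1)$ and finds $V_2=(1,1,1)^\perp$. The second sees a direction close to $(-1,0,1)$ and finds $V_3=\mathbb R(1,-2,1)$. Only the third stage determines the sign of $(1,-2,1)\cdot\theta=s^2$. The same LP handles all such $s$, because the gain and the loss in Lemmas B.5 and B.7 both scale with $\|r_j\|_1$.

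**Example 2 (Real data in the constraints).** Consider $\max\{\xi:\theta\xi\le1,\ \xi\in\{0,1\}\}$ on $\Theta=\mathbb R$. Its unique optimal solution is $1$ for $\theta\le1$ and $0$ for $\theta>1$. Suppose a fixed-region LP model reduces to it. The feasible region has finitely many faces, so some point $y$ is optimal along a sequence $\theta\downarrow1$, and hence also at $\theta=1$. Then $F(y)$ would have to be both $0$ and $1$. Theorem 4.1(b) therefore fails without its integrality condition.
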